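\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\zz}{^{\top}}
\newcommand{\nf}[1]{\left\|#1\right\|_{\mathrm F}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\title{A Short Convergence Proof for Multipliers Correction Methods over the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence and complexity theorem of Wang, Gao and Liu for multipliers correction methods over the Stiefel manifold. The objective values before and after a correction are compared with the value at one auxiliary point of the Frobenius sphere containing the manifold. This bounds the asymmetry of the multipliers directly by the decrease of the objective, and a telescoping sum completes the proof. The argument uses no lemma from the earlier analysis. It also gives a smaller complexity constant and allows the proximal parameter to equal the Hessian bound. An example shows that no smaller parameter is admissible in general.
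\end{abstract}

\section{Introduction}

Consider the orthogonality constrained problem
\begin{equation}\label{eq:prob}
\min_{X\in\R^{n\times p}}\ f(X)\qquad \text{s.\,t.}\quad X\zz X=I_p,
\end{equation}
with $p\le n$ and a smooth objective $f:\R^{n\times p}\to\R$. Its feasible set is the Stiefel manifold $\St$. Eigenvalue computation and electronic structure calculation are two sources of such problems; see \cite{AMS,GLCY}.

\subsection{Existing works}

Gao, Liu, Chen and Yuan \cite{GLCY} solved \eqref{eq:prob}, for a structured class of objectives, by alternating a descent step with a rotation that makes the multiplier matrix $X\zz\nabla f(X)$ symmetric. Wang, Gao and Liu \cite{WGL} treated general objectives by choosing the rotation from a proximal linear model. Let $\gamma$ be the proximal parameter, $\rho$ a bound for the Hessian of $f$, and $c_1$ the sufficient reduction constant of the descent step. Their main result \cite[Theorem 3.5]{WGL} states that, for $\gamma>\rho$, the iterates have accumulation points, all of which are stationary, and that the least squared residual in $K$ iterations is at most $c_2(f(X^{(0)})-\min_{\St}f)/K$, where
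\begin{equation}\label{eq:c2}
c_2=\frac1{c_1}+\frac{8(\gamma+\rho)^2}{\gamma-\rho}
=\frac1{c_1}+8(\gamma+3\rho)+\frac{32\rho^2}{\gamma-\rho}.
\end{equation}

The proof in \cite{WGL}, the only one of this theorem known to us, rests on three lemmas and a corollary. A series of trace inequalities bounds the asymmetry before a correction, and yields convergence of the function values. The asymmetry after a correction is then bounded by the step length. The step length is in turn bounded through a ball inclusion and \cite[Lemma 3.1]{GLCY}. Finally, stationarity and complexity are deduced separately. Passing through the step length is the usual pattern for nonconvex proximal methods \cite{ABS,BST}. Related complexity bounds for majorization--minimization on Stiefel manifolds, also based on a quadratic gap between model and objective, appear in \cite{LBNL}.

\subsection{Motivation and contribution}

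The step length does not occur in the theorem, and estimating it is what produces the denominator $\gamma-\rho$ in \eqref{eq:c2}. We dispense with it. Adding two tangent plane inequalities at a suitable point of the sphere $\nf W=\sqrt p$ gives a single estimate, Lemma~\ref{le:main}, which replaces all four preparatory results of \cite{WGL} and the lemma they import. Every assertion of the theorem then follows from one sum. The result holds for $\gamma\ge\rho$, with $c_2$ lowered to
\begin{equation}\label{eq:c3}
c_3=\max\left\{\frac1{c_1},\ 8(\gamma+3\rho)\right\}.
\end{equation}

Two ideas are borrowed. Comparison with a third point is the classical proof that the gradient difference of a smooth convex function is controlled by its linearization error \cite[Theorem 2.1.5]{Nes}. Mairal \cite[Proposition 2.1]{Mai} used it for majorizing surrogates, and his argument is the closest to ours. Making a function convex by a quadratic term that is constant on the feasible set, and exploiting the curvature of a sphere, are familiar from the generalized power method of Journ\'ee, Nesterov, Richt\'arik and Sepulchre \cite[Section 3]{JNRS}.

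The inequality of \cite{Nes} cannot simply be quoted here. It concerns functions on the whole space and can fail on an open convex set \cite{Dro}, while $\rho$ bounds the Hessian only on a ball. Our observation is that the classical third point can be rescaled to the sphere, where the bound is available, at the cost of a multiple of the identity in the multiplier matrix. Such a term has no effect on asymmetry.

\subsection{Notation}

We write $\ip AB=\tr(A\zz B)$ and $\nf A=\ip AA^{1/2}$, and $\|\nabla^2f(X)\|_2$ for the operator norm of the Hessian with respect to this inner product. The sphere
$\mathcal F=\{A\in\R^{n\times p}\mid \nf A=\sqrt p\}$
contains $\St$, and $2\ip A{A-B}=\nf{A-B}^2$ for $A,B\in\mathcal F$. We set $\underline f=\min_{\St}f$.

\subsection{Organization}

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:conv} contains the proof. Section~\ref{sec:ex} tests the hypotheses on two examples. Section~\ref{sec:end} concludes.

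\section{Multipliers correction method}\label{sec:method}

The setting and the algorithm in this section are those of \cite{WGL}. For $X\in\St$, define the sub-stationarity and symmetry violations
\[
R(X)=(I_n-XX\zz)\nabla f(X),\qquad S(X)=X\zz\nabla f(X)-\nabla f(X)\zz X.
\]
A first-order stationary point of \eqref{eq:prob} is a point of $\St$ at which both vanish.

\begin{assumption}\label{as:f}
The function $f$ is twice differentiable, and
\[
\rho:=\sup_{X\in\tilde{\mathcal S}}\|\nabla^2f(X)\|_2<\infty,
\qquad\text{where}\quad \tilde{\mathcal S}=\{X\in\R^{n\times p}\mid\nf X^2<p+1\}.
\]
\end{assumption}

Other choices of $\tilde{\mathcal S}$ are discussed in Remark~\ref{re:set}.

\subsection{Function value reduction step}

From $X^{(k)}\in\St$, the method moves to any $\bar X^{(k)}\in\St$ such that
\begin{equation}\label{eq:red}
f(X^{(k)})-f(\bar X^{(k)})\ge c_1\nf{R(X^{(k)})}^2,
\end{equation}
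with $c_1>0$ independent of $k$. Implementations by gradient reflection, gradient projection and column-wise coordinate descent are described in \cite{GLCY,WGL}. The theorem concerns all of them at once, as it assumes only \eqref{eq:red}.

\subsection{Proximal correction step}

The correction of $Y\in\St$ is designed to minimize $\ip{\nabla f(Y)}{X-Y}+\frac\gamma2\nf{X-Y}^2$ among the points $X=YQ$ with $Q$ orthogonal. Explicitly, one takes a singular value decomposition
\[
Z:=Y\zz\nabla f(Y)-\gamma I_p=U\Sigma V\zz
\]
and sets
\begin{equation}\label{eq:cor}
X=\begin{cases}Y,&\text{if }Z=0,\\ -YUV\zz,&\text{otherwise.}\end{cases}
\end{equation}
In both cases $X\in\St$.

\subsection{Complete algorithmic framework}

Progress is measured by the residual $c(X)=\nabla f(X)-X\nabla f(X)\zz X$. For $X\in\St$ we have $c(X)=R(X)+XS(X)$ and $X\zz R(X)=0$, so that
\begin{equation}\label{eq:split}
\nf{c(X)}^2=\nf{R(X)}^2+\nf{S(X)}^2.
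\end{equation}

\begin{algo}[Multipliers correction method]\label{alg}
Choose $\gamma>0$ and $X^{(0)}\in\St$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item pick $\bar X^{(k)}\in\St$ satisfying \eqref{eq:red};
\item let $X^{(k+1)}$ be the correction \eqref{eq:cor} of $Y=\bar X^{(k)}$.
\end{enumerate}
\end{algo}

In computations the loop ends once $\nf{c(X^{(k)})}\le\epsilon$; see Remark~\ref{re:stop}.

\section{Convergence analysis}\label{sec:conv}

For $t\ge\rho$, both functions $\frac t2\nf{\cdot}^2\pm f$ have positive semidefinite Hessians on the ball $\tilde{\mathcal S}\supset\mathcal F$, so they lie above their tangent planes there. Since the quadratic term is constant on $\mathcal F$,
\begin{equation}\label{eq:tan}
\pm\bigl(f(B)-f(A)\bigr)\ge\ip{tA\pm\nabla f(A)}{B-A}\qquad\text{for all }A,B\in\mathcal F.
\end{equation}
Moreover, $\nabla f$ is $\rho$-Lipschitz on $\tilde{\mathcal S}$ by the mean value inequality. These two facts give the only estimate we need.

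\begin{lemma}\label{le:main}
Let Assumption~\ref{as:f} hold and $\gamma\ge\rho$. If $X$ is the correction \eqref{eq:cor} of $Y\in\St$, then $f(X)\le f(Y)$ and
\begin{equation}\label{eq:main}
\nf{S(X)}^2\le8(\gamma+3\rho)\bigl(f(Y)-f(X)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $G=\gamma Y-\nabla f(Y)$. Then $Y\zz G=-U\Sigma V\zz$, and $X\zz G=V\Sigma V\zz$ in both cases of \eqref{eq:cor}. As $U$ and $V$ have unit columns, $-\tr(U\Sigma V\zz)\le\tr\Sigma$. Thus
\begin{equation}\label{eq:two}
X\zz G\ \text{ is symmetric},\qquad \ip GY\le\ip GX.
\end{equation}

Choose $\lambda\ge0$ and $W\in\mathcal F$ such that
\begin{equation}\label{eq:W}
\lambda W=G+\rho X+\nabla f(X).
\end{equation}
The right side equals $\gamma Y+\rho X+(\nabla f(X)-\nabla f(Y))$, and $\nf{X-Y}\le2\sqrt p$. Taking norms gives $\lambda\le\gamma+3\rho$.

By \eqref{eq:tan} and \eqref{eq:two},
\begin{align*}
f(Y)-f(W)&\ge\ip G{W-Y}\ge\ip G{W-X},\\
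f(W)-f(X)&\ge\ip{\rho X+\nabla f(X)}{W-X}.
\end{align*}
The sum of these two inequalities is
\[
f(Y)-f(X)\ge\lambda\ip W{W-X}=\frac\lambda2\nf{W-X}^2\ge0.
\]

Finally, \eqref{eq:W} gives
\[
X\zz\nabla f(X)=\lambda X\zz(W-X)+(\lambda-\rho)I_p-X\zz G.
\]
The last two terms are symmetric and drop out of $S(X)$. Multiplication by $X\zz$ does not increase the Frobenius norm, so
\[
\nf{S(X)}^2\le4\lambda^2\nf{W-X}^2\le8\lambda\bigl(f(Y)-f(X)\bigr).
\]
Since $\lambda\le\gamma+3\rho$, this proves \eqref{eq:main}.
\end{proof}

Summing over the iterations now yields the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:f} hold, let $\gamma\ge\rho$, and let $\{X^{(k)}\}$ be produced by Algorithm~\ref{alg}. Then $\{X^{(k)}\}$ has a convergent subsequence, and each of its accumulation points is a first-order stationary point of \eqref{eq:prob}. For every $K\ge1$,
\begin{equation}\label{eq:rate}
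\min_{1\le k\le K}\nf{\nabla f(X^{(k)})-X^{(k)}\nabla f(X^{(k)})\zz X^{(k)}}
\le\sqrt{\frac{c_3\bigl(f(X^{(0)})-\underline f\bigr)}{K}},
\end{equation}
with $c_3$ given by \eqref{eq:c3}.
\end{theorem}

\begin{proof}
For $k\ge1$, Lemma~\ref{le:main} and \eqref{eq:red} give $f(\bar X^{(k-1)})\ge f(X^{(k)})\ge f(\bar X^{(k)})$ and, by \eqref{eq:split},
\begin{align*}
\nf{c(X^{(k)})}^2
&\le 8(\gamma+3\rho)\bigl(f(\bar X^{(k-1)})-f(X^{(k)})\bigr)+\frac1{c_1}\bigl(f(X^{(k)})-f(\bar X^{(k)})\bigr)\\
&\le c_3\bigl(f(\bar X^{(k-1)})-f(\bar X^{(k)})\bigr).
\end{align*}
The right side telescopes, and $f(\bar X^{(0)})\le f(X^{(0)})$. Hence
\begin{equation}\label{eq:sum}
\sum_{k=1}^K\nf{c(X^{(k)})}^2\le c_3\bigl(f(X^{(0)})-\underline f\bigr)\qquad\text{for all }K\ge1.
\end{equation}
This implies both \eqref{eq:rate} and $c(X^{(k)})\to0$. Since $\St$ is compact, accumulation points exist and are feasible. The continuous map $c$ vanishes at each of them, so they are stationary by \eqref{eq:split}.
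\end{proof}

For $\gamma>\rho$, the identity \eqref{eq:c2} shows that $c_3<c_2$. Theorem~\ref{th:main} therefore contains \cite[Theorem 3.5]{WGL}.

\begin{remark}\label{re:stop}
If $X^{(1)},\dots,X^{(K)}$ all fail the stopping test, then \eqref{eq:sum} forces $K<c_3(f(X^{(0)})-\underline f)/\epsilon^2$. The proof also allows any finite positive number of corrections in each iteration, a variant used in the experiments of \cite{WGL}. Indeed, for $\gamma\ge\rho$ no correction increases $f$, and \eqref{eq:main} applies to the last one.
\end{remark}

\begin{remark}\label{re:set}
A comment in \cite[Assumption 2.1]{WGL} permits other bounded open sets $\tilde{\mathcal S}\supset\St$ in the definition of $\rho$. Some restriction is necessary, as Subsection~\ref{sub:set} shows. The proof above applies unchanged to any convex such set that contains $\mathcal F$.

For a convex set that does not contain $\mathcal F$, the original statement is recovered from \eqref{eq:two} by an abridged form of the step length argument of \cite{WGL}. Let $\gamma>\rho$. Inequality \eqref{eq:tan} still holds for $A,B\in\St$, and gives
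\[
f(Y)-f(X)\ge\ip{G-(\gamma-\rho)Y}{X-Y}\ge\frac{\gamma-\rho}2\nf{X-Y}^2.
\]
Since $X\zz(G-\gamma X)$ is symmetric,
\[
\nf{S(X)}\le2\nf{\nabla f(X)-\nabla f(Y)-\gamma(X-Y)}\le2(\gamma+\rho)\nf{X-Y}.
\]
So Lemma~\ref{le:main} holds with the constant $8(\gamma+\rho)^2/(\gamma-\rho)$, and the same telescoping sum proves the theorem with $c_2$.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples mark the limits of the theorem and are not part of its proof. In both, $n=p=2$. Then $R$ vanishes on the manifold, so we may and do take $\bar X^{(k)}=X^{(k)}$ in \eqref{eq:red}. Recall that for invertible $Z$, the product $UV\zz$ is the unique orthogonal polar factor of $Z$.

\subsection{The proximal parameter}

Given $0<\gamma<\rho$, let
\[
f(X)=\frac\rho2\nf X^2+(\rho-\gamma)\tr X.
\]
Its Hessian has norm $\rho$ everywhere. If $Y$ is a rotation through $\pm2\pi/3$, then $I_2+Y+Y\zz=0$, and therefore
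\[
Z=(\rho-\gamma)(I_2+Y\zz)=-(\rho-\gamma)Y.
\]
The correction of $Y$ is $Y^2=Y\zz$. Started at $Y$, the iterates alternate between the two rotations, where $S(Y)=(\rho-\gamma)(Y\zz-Y)\ne0$. Thus the threshold $\gamma\ge\rho$ in Theorem~\ref{th:main} is the best possible.

\subsection{The domain of the Hessian bound}\label{sub:set}

Given $\gamma>0$, let
\[
P=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
H=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\gamma I_2-PH.
\]
A smooth cutoff in $\det X$ produces a smooth $f$ that equals $\ip BX$ for $\det X\ge\frac12$ and $\ip{PB}X$ for $\det X\le-\frac12$. Its Hessian vanishes on the bounded open set
\[
\{X\mid\nf X^2<3,\ |\det X|>\tfrac12\}\supset\mathcal S_{2,2},
\]
which would give $\rho=0<\gamma$. For $Y\in\{I_2,P\}$, however, $Y\zz\nabla f(Y)=B$ is not symmetric, and $Z=-PH$. Since $H$ is positive definite, the correction of $Y$ is $YP$. Started at $I_2$, the iterates alternate between two nonstationary points. Hence the ball in Assumption~\ref{as:f} cannot be replaced by an arbitrary bounded open neighborhood of the manifold.

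\section{Conclusion}\label{sec:end}

The convergence theorem of Wang, Gao and Liu follows from one comparison on the Frobenius sphere and one telescoping sum. The decrease in the correction step controls the symmetry violation of an iterate, and the decrease in the following reduction step controls its sub-stationarity violation. The resulting constant stays bounded as $\gamma$ decreases to $\rho$, which is the exact threshold for convergence of the general framework.

\begin{thebibliography}{99}

\bibitem{AMS}
P.-A. Absil, R. Mahony, and R. Sepulchre.
\emph{Optimization Algorithms on Matrix Manifolds}.
Princeton University Press, 2008.

\bibitem{ABS}
H. Attouch, J. Bolte, and B. F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
\emph{Math. Program.}, 137:91--129, 2013.

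\bibitem{BST}
J. Bolte, S. Sabach, and M. Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
\emph{Math. Program.}, 146:459--494, 2014.

\bibitem{Dro}
Y. Drori.
On the properties of convex functions over open sets.
arXiv:1812.02419, 2018.

\bibitem{GLCY}
B. Gao, X. Liu, X. Chen, and Y.-X. Yuan.
A new first-order algorithmic framework for optimization problems with orthogonality constraints.
\emph{SIAM J. Optim.}, 28(1):302--332, 2018.

\bibitem{JNRS}
M. Journ\'ee, Y. Nesterov, P. Richt\'arik, and R. Sepulchre.
Generalized power method for sparse principal component analysis.
\emph{J. Mach. Learn. Res.}, 11:517--553, 2010. arXiv:0811.4724.

\bibitem{LBNL}
Y. Li, L. Balzano, D. Needell, and H. Lyu.
Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization.
arXiv:2312.10330, 2023.

\bibitem{Mai}
J. Mairal.
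Optimization with first-order surrogate functions.
In \emph{Proceedings of the 30th International Conference on Machine Learning}, 2013. arXiv:1305.3120.

\bibitem{Nes}
Y. Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{WGL}
L. Wang, B. Gao, and X. Liu.
Multipliers correction methods for optimization problems over the Stiefel manifold.
\emph{CSIAM Trans. Appl. Math.}, 2(3):508--531, 2021. arXiv:2011.14781 (whose numbering we follow).

\end{thebibliography}

\end{document}
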